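# Conditionally Optimal Exponents for Higher-order Expectations and Derivatives of Weighted Finite-state Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a weighted finite-state machine rests on feature expectations and on derivatives of the normalization constant. This paper studies how their cost grows with the order $m$ when the machine is fixed and has rational weights. The expectation of a product of $m$ affine features takes $m^{\delta+o(1)}$ arithmetic operations, where $\delta\ge2$ is the largest cyclomatic number of a trajectory. A derivative in $m$ arbitrary directions takes $m^{2N-2+o(1)}$ operations, where $N\ge2$ is the number of states. We prove that both exponents are *optimal on every such machine* for exact modular computation, unless CNF satisfiability of unrestricted width has a randomized algorithm exponentially faster than exhaustive search. Under this hypothesis, the exponent for a dense machine is quadratic in $N$ for expectations and linear in $N$ for derivatives.

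## 1 Introduction

Weighted finite-state machines (WFSMs) describe distributions over arbitrarily long paths, and much of their value in NLP comes from exact inference. Expectation semirings compute first- and second-order expectations (Eisner, 2001; Li and Eisner, 2009). Zmigrod et al. (2021) obtain second-order expectations faster from the Hessian of the normalization constant $Z$. They also compute $\nabla^mZ$ in $O(N^3+m\,m!\,A^mN^{2m})$ time, where $N$ is the number of states and $A$ is the alphabet size.

Their Hessian algorithm is optimal because its output is large. That argument does not apply when we want one number, such as the expected product of $m$ features or the contraction of $\nabla^mZ$ with $m$ directions. We determine how far these two computations can be improved as $m$ grows. For each fixed machine with rational weights, the optimal exponents of $m$ are as follows, assuming the satisfiability hypothesis below.

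| Query of order $m$ | Any machine | All transitions present |
|---|---|---|
| Expectation ($\delta\ge2$) | cyclomatic number $\delta$ | $(A+1)N^2-N+1$ |
| Directional derivative ($N\ge2$) | $2N-2$ | $2N-2$ |

No choice of positive weights lowers either exponent. The lower bounds concern exact computation, and we make no claim about approximation.

The fixed-width exponential time hypotheses were refuted in 2026, so we do not use them. We assume only that randomized algorithms cannot exponentially beat exhaustive search on CNF formulas of *unrestricted* width. The unrestricted-width hypothesis (Cygan et al., 2016) is reported to remain open (MIT Hardness Group, 2026; Kundu et al., 2026).

Earlier work on these queries gives algorithms. Ilić et al. (2011) compute cross-moments of every order. Their recursion uses $2^m$ moments for $m$ distinct features, or $\Theta(m^{|E|})$ moments if applied to the counts of the arcs $E$. A directional derivative is a symmetrized matrix product, which the method of Barvinok (2000) evaluates in $m^{N^2+O(1)}$ operations. We know of no earlier superlinear lower bound on the operation count of either query on a fixed machine. Our expectation algorithm uses standard tools, and the lower bounds are the main contribution. Under the same hypothesis, they also settle the exponent of the bounded-rank permanent studied by Barvinok (1996).

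## 2 Weighted Finite-State Machines

We first fix notation, the two queries, and the cost model.

**Definition 1.** A **WFSM** has start and end vectors $\alpha,\omega\in\mathbb Q_{\ge0}^N$ and a matrix $W^{(a)}\in\mathbb Q_{\ge0}^{N\times N}$ for each of $A$ symbols and the empty symbol. We assume that $W=\sum_aW^{(a)}$ has spectral radius below 1 and that
$$Z=\alpha^\top W^\star\omega>0,\qquad\text{where } W^\star=(I-W)^{-1}.$$
An **arc** $e$ is a labeled transition of positive weight $W_e$. A **trajectory** $\tau$ is a walk along arcs from a state $i$ to a state $\ell$ with $\alpha_i\omega_\ell>0$. If it uses each arc $e$ exactly $C_e(\tau)$ times, its weight is $w(\tau)=\alpha_i\omega_\ell\prod_eW_e^{C_e(\tau)}$ and its probability is $w(\tau)/Z$.

**Definition 2.** The **footprint** $H$ of a trajectory is the multigraph that it visits, with its first and last states marked. Put $\delta(H)=|E(H)|-|V(H)|+1$. The **cyclomatic number** $\delta$ of the machine is the maximum of $\delta(H)$.

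A strongly connected machine has $\delta=|E|-N+1$. For each footprint we fix an undirected spanning tree and call the other $\delta(H)$ arcs **chords**. The endpoints determine the net outflow of every state. Removing leaves of the tree one at a time therefore expresses all arc counts as integer affine functions of the chord counts.

**Definition 3.** A **feature** is a function $r(\tau)=r_0+\sum_er_eC_e(\tau)$ with integer coefficients. An **$m$th-order expectation** is $\mathbb E[r^{(1)}(\tau)\cdots r^{(m)}(\tau)]$. For arbitrary integer $N\times N$ matrices $X_1,\dots,X_m$, the **$m$th-order directional derivative** is
$$\frac{\partial^m}{\partial t_1\cdots\partial t_m}\,\alpha^\top\Big(I-W-\sum_jt_jX_j\Big)^{-1}\omega\;\Big|_{t=0}.$$

The constant $r_0$ is redundant if no state is both initial and final, since the net outflow of the set of initial states is then always 1. In that case our features are scalar additively decomposable functions in the sense of Zmigrod et al. (2021).

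**Cost model.** The machine is fixed, and hidden constants may depend on it. We want arithmetic to be cheap without restricting the form of an algorithm. We therefore ask for the answer modulo a given integer $Q>1$, with the input reduced modulo $Q$. All prime factors of $Q$ exceed $m$ and a constant depending on the machine.

We write $\tilde O(T)$ for time $T(\log Q)^{O(1)}$, and we allow bounded-error randomization. Our lower bounds also cover algorithms that return the exact rational answer, since that answer can be reduced modulo $Q$.

We use the standard near-linear algorithms for polynomial multiplication, series inversion, multipoint evaluation and interpolation (von zur Gathen and Gerhard, 2013), and their transposes (Bostan et al., 2003).

**CNF Hypothesis.** For no $\epsilon>0$ does a randomized algorithm decide the satisfiability of all CNF formulas $\varphi$ with $n$ variables in time $2^{(1-\epsilon)n}|\varphi|^{O(1)}$.

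## 3 Covering a Grid by Hyperplanes

Our reductions all pass through one problem.

**Definition 4.** An instance of $\mathrm{Grid}_d$ of size $k$ consists of:

- a modulus $Q>1$ whose prime factors exceed $k\log k$;
- lists $S_1,\dots,S_d$ of at most $k$ residues each;
- $k$ affine forms in $d$ variables over $\mathbb Z/Q$, with product $f$.

The question is whether $f$ vanishes on all of $S=S_1\times\dots\times S_d$.

**Theorem 1.** *Under the CNF Hypothesis, $\mathrm{Grid}_d$ has no $\tilde O(k^{d-\epsilon})$ algorithm for any fixed $d\ge2$ and $\epsilon>0$.*

*Proof.* See App. A.1 and A.2. ∎

The proof encodes an assignment as $d$ numbers, so that each clause can be read from one linear combination that takes few values. Chinese remaindering, as in Stockmeyer and Meyer (1973), would spend about $\log n$ bits per literal, which is too much for wide clauses. We instead store a constant number of bits in each real embedding of a number field from a class field tower. Such towers were used for codes by Lenstra (1986) and Guruswami (2003), and for incidences in OpenAI's 2026 counterexample to the unit distance conjecture.

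Two lemmas connect grids to our queries.

**Lemma 1.** *Let $\Delta$ be a polynomial over $\mathbb Z/Q$ of bounded degree, with a unit coefficient on some monomial of top degree. Draw all $z_i$ and $\lambda_i(s_i)$ independently and uniformly from $\{1,\dots,k\}$. Then*
$$\sum_{s\in S}\lambda_1(s_1)\cdots\lambda_d(s_d)\,\Delta(s+z)\,f(s)\tag{1}$$
*is zero if $f$ vanishes on $S$. Otherwise it is nonzero with probability $1-O(1/k)$.*

*Proof.* If some $f(s)\ne0$, then (1) is a nonzero polynomial in $(\lambda,z)$ of bounded degree. Differences of sample values are units, so the usual proof of the Schwartz–Zippel lemma applies. ∎

A query must be a product of affine forms. The next lemma lets us also include a constant number of arbitrary univariate factors. It is a modular relative of the approximation by two products in Kumar (2020).

**Lemma 2.** *Let $c$ be a constant. For $i\le c$, let $h_i$ be an integer affine form and let $g_i\in(\mathbb Z/Q)[u]$ have degree at most $K_i$, with $K_i!$ coprime to $Q$. Let $f$ be a product of $k$ integer affine forms, and put $m=k+\sum_i(K_i+1)$.*

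*Suppose $\mathcal L$ maps integer polynomials of degree at most $m$ linearly to rationals with denominators coprime to $Q$. Then $\mathcal L(f\prod_ig_i(h_i))\bmod Q$ can be found in $\tilde O(m)$ time from $2^c$ evaluations of $\mathcal L$ modulo $Q^{c+1}$, each on a product of $m$ affine forms.*

*Proof.* For $g$ of degree at most $K$ and $0\le a\le K$, choose integers $\gamma_a\equiv g(a)/\prod_{b\ne a}(a-b)\pmod Q$, where $b$ ranges over $0,\dots,K$. Lagrange's formula gives
$$\prod_{a=0}^K(u-a+Q\gamma_a)-\prod_{a=0}^K(u-a)=Q\tilde g(u),\qquad\tilde g\equiv g\pmod Q.$$
Replace every $g_i$ by such a difference, expand into $2^c$ products, apply $\mathcal L$, and divide by $Q^c$. ∎

## 4 Higher-Order Expectations

In this section we give an algorithm with exponent $\delta$ and then a matching lower bound.

### 4.1 An $\tilde O(m^\delta)$ Algorithm

**Theorem 2.** *On every fixed WFSM with $\delta\ge1$, an $m$th-order expectation can be computed in $\tilde O(m^\delta)$ time.*

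*Proof.* Consider a footprint $H$ from $i$ to $\ell$, with chord counts $u$. On its trajectories, the product of the features is a polynomial $\sum_af_au^a$ in at most $\delta$ variables. A balanced product tree expands this polynomial in $\tilde O(m^\delta)$ time.

For $E'\subseteq E(H)$, form $W_{E'}(t)$ by keeping only the arcs in $E'$ and multiplying the weight of chord $j$ by $e^{t_j}$. Inclusion–exclusion gives
$$M_H(t):=\sum_{\tau\text{ with footprint }H}w(\tau)e^{t\cdot u(\tau)}=\alpha_i\omega_\ell\sum_{E'}(-1)^{|E(H)\setminus E'|}\big[(I-W_{E'}(t))^{-1}\big]_{i\ell}.$$
The inverses exist at $t=0$ because $0\le W_{E'}(0)\le W$. Newton iteration expands them to total degree $m$ in $\tilde O(m^\delta)$ time. The footprint contributes $Z^{-1}\sum_af_a\,a!\,[t^a]M_H$, and there are constantly many footprints. ∎

### 4.2 A Matching Lower Bound

The reduction cannot choose the machine, so it must reshape the given distribution using features alone. First we find a large box of count vectors whose weights nearly factor. Fix a footprint $H$ with $\delta(H)=\delta$, and let $o_v$ be the sum of the counts of the arcs leaving $v$.

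**Lemma 3.** *For every $K\ge1$ there is a translate $u^0+\{0,\dots,K\}^\delta$ all of whose points are the chord counts of trajectories with footprint $H$ and length $O(K)$. If $C$ is the count vector belonging to $u^0+u$, the total weight of all trajectories with count vector $C$ is*
$$\Delta(u)\prod_v(o_v-1)!\prod_{e\in E(H)}\frac{W_e^{C_e}}{C_e!}.\tag{2}$$
*Here $v$ ranges over states with an outgoing arc in $H$, and $\Delta$ is a translate of a fixed nonzero rational polynomial of degree at most $N$.*

Second, a polynomial in the length $|\tau|$ can act as an exact cutoff.

**Lemma 4.** *For all $K,L$ there is a rational polynomial $g$ of degree at most $N(K+1)$ such that, for every polynomial $F$ of degree at most $K$,*
$$\sum_\tau w(\tau)\,g(|\tau|)\,F(C(\tau))=\sum_{|\tau|\le L}w(\tau)\,F(C(\tau)).$$
*If the prime factors of $Q$ exceed $N(K+1)$ and a constant of the machine, then $g\bmod Q$ is computable in $\tilde O(K+L)$ time, and expectations of integer polynomials have denominators coprime to $Q$.*

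*Proofs.* See App. A.3. ∎

**Theorem 3.** *Fix any WFSM with $\delta\ge2$ and any $\epsilon>0$. Under the CNF Hypothesis, no algorithm computes its $m$th-order expectations in $\tilde O(m^{\delta-\epsilon})$ time.*

*Proof.* Assume $\epsilon\le1/2$ and take a large instance of $\mathrm{Grid}_\delta$. Apply Lemma 3 with $K=k+N$, and let $L=O(k)$ bound the lengths of the resulting trajectories. The nonzero top-degree coefficients of $\Delta$ are fixed rationals, so they are units modulo $Q$.

Draw $\lambda$ and $z$ as in Lemma 1. By transposed evaluation and interpolation, compute weights $\nu_j$ such that
$$\sum_{a=0}^K\nu_j(a)P(a)=\sum_{s\in S_j}\lambda_j(s)P(s+z_j)\qquad\text{whenever }\deg P\le K.\tag{3}$$
Set $\nu_j=0$ outside $\{0,\dots,K\}$.

Let $u$ denote the vector of counts of the chords of $H$, minus $u^0$. Let $F(C)$ be the product of $f(u-z)$ with the following factors:

1. The indicator of $C_e=0$, for each arc outside $H$.
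2. The indicator that the net outflow of $v$ is the one prescribed by $H$, for each state $v$.
3. The weight $\nu_j(u_j)$, for each chord $j$.
4. The number $C_e!/W_e^{C_e}$, for each arc of $H$.
5. The number $1/(o_v-1)!$, taken to be zero if $o_v=0$, for each state $v$ in (2).

Each factor is a function of one integer affine form. On trajectories of length at most $L$, that form ranges over an interval of length $O(k)$. We interpolate the factor modulo $Q$ on this interval, so that $F$ is a polynomial of degree $O(k)$. Take $g$ from Lemma 4 for this degree and the cutoff $L$.

Among trajectories of length at most $L$, factors 1–3 remove all count vectors outside the box. Factors 4–5 cancel everything in (2) except $\Delta$. Hence
$$Z\,\mathbb E[g(|\tau|)F(C)]\equiv\sum_{u\in\{0,\dots,K\}^\delta}\Delta(u)f(u-z)\prod_j\nu_j(u_j)\pmod Q.$$
The polynomial $\Delta(u)f(u-z)$ has degree at most $K$. Applying (3) in each coordinate turns the right side into (1).

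Lemma 2 computes the left side from constantly many expectations of order $O(k)$. Their modulus is a power of $Q$, which is allowed because its prime factors exceed $k\log k$. We have solved $\mathrm{Grid}_\delta$ in $\tilde O(k^{\delta-\epsilon})$ time, contradicting Theorem 1. ∎

The same exponent appears without any hypothesis for algorithms that summarize two groups of features and then combine the summaries bilinearly.

**Proposition 1.** *Fix a WFSM. Suppose maps $\phi,\psi$ into $\mathbb R^s$ satisfy, for all features,*
$$\mathbb E[r^{(1)}\cdots r^{(m)}]=\big\langle\phi(r^{(1)},\dots,r^{(j)}),\,\psi(r^{(j+1)},\dots,r^{(m)})\big\rangle .$$
*Then $s\ge\binom{K+\delta}{\delta}$, where $K=\min(j,m-j)$.*

*Proof.* Every monomial of degree at most $K$ in the chord counts can be supplied to either map, after padding with the feature 1. The Gram matrix of these monomials therefore has rank at most $s$. It is positive definite, because a nonzero polynomial of degree at most $K$ cannot vanish on the box of Lemma 3. ∎

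## 5 Directional Derivatives

Derivatives in arbitrary directions do not depend on the graph of the machine in any essential way. Number the states from 0. Let $P$ be a rational matrix whose first column is $\omega$ and whose other columns are a basis of $\ker(\alpha^\top W^\star)$. It is invertible because $Z\ne0$. With $Y=P^{-1}XW^\star P$,
$$\alpha^\top(I-W-X)^{-1}\omega=Z\,\Phi(Y),\qquad\Phi(Y):=[(I-Y)^{-1}]_{00}.\tag{4}$$
The map $X\mapsto Y$ is a fixed linear bijection, so it suffices to study the derivatives of $\Phi$ at 0.

### 5.1 An $\tilde O(m^{2N-2})$ Algorithm

**Theorem 4.** *On every fixed WFSM with $N\ge2$, an $m$th-order directional derivative can be computed in $\tilde O(m^{2N-2})$ time.*

*Proof.* Cramer's rule gives $\Phi(Y)=\sum_Jp_JY^J/\det(I-Y)$, with integers $p_J$ and 0/1 exponent matrices $J$. Define a linear functional $\Lambda$ by $\Lambda(x^ay^b)=a!$ if $a=b$, and 0 otherwise. MacMahon's master theorem states that
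$$1/\det(I-Y)=\sum_a[y^a](Yy)^a=\Lambda\big(e^{x^\top Yy}\big).$$
For directions $Y_1,\dots,Y_m$, put $F(\xi)=\prod_j\langle Y_j,\xi\rangle$. Applying $F(\partial_Y)$ to $Y^Je^{\langle Y,\xi\rangle}$ at $Y=0$ gives $\partial^JF(\xi)$. The desired derivative is thus
$$\sum_Jp_J\,\Lambda\big((\partial^JF)(xy^\top)\big).$$

The polynomial $(\partial^JF)(xy^\top)$ is the coefficient of $\eta^J$ in $F(xy^\top+\eta)$, computed modulo all $\eta_{ij}^2$. It is homogeneous of known degree in each of $x$ and $y$, so setting $x_0=y_0=1$ loses nothing. A product tree in the remaining $2N-2$ variables, over a coefficient algebra of constant dimension, takes $\tilde O(m^{2N-2})$ time. ∎

### 5.2 A Matching Lower Bound

**Theorem 5.** *Fix any WFSM with $N\ge2$ and any $\epsilon>0$. Under the CNF Hypothesis, no algorithm computes its $m$th-order directional derivatives in $\tilde O(m^{2N-2-\epsilon})$ time.*

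*Proof.* See App. A.4. ∎

The method also applies to permanents. With fast polynomial multiplication, the algorithm of Barvinok (1996) computes $\operatorname{per}(UV^\top)$ for $m\times r$ matrices $U,V$ in $\tilde O(m^{r-1})$ time.

**Corollary 1.** *Under the CNF Hypothesis, $\operatorname{per}(UV^\top)\bmod Q$ cannot be computed in $\tilde O(m^{r-1-\epsilon})$ time for any fixed $r\ge3$ and $\epsilon>0$.*

*Proof.* Take an instance of $\mathrm{Grid}_d$ with $d=r-1$. Put $g_i(u)=\sum_{j=0}^ku^{k-j}\sum_{s\in S_i}\lambda_i(s)s^j$. The coefficient of $u_1^k\cdots u_d^k$ in $f\prod_ig_i(u_i)$ is (1) with $\Delta=1$.

By Lemma 2, it suffices to extract this coefficient from products of $m=O(k)$ affine forms. Write the coefficients of these forms as an $m\times r$ matrix. Repeat each variable's column $k$ times and the constant column $m-dk$ times. The resulting matrix has the form $UV^\top$, and its permanent is the desired coefficient times the unit $(k!)^d(m-dk)!$. ∎

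## 6 Conclusion

Under the CNF Hypothesis, exact $m$th-order expectations on a fixed WFSM have exponent $\delta$ when $\delta\ge2$, and directional derivatives have exponent $2N-2$ when $N\ge2$. On dense machines, the two computations that Zmigrod et al. (2021) connect at second order therefore separate sharply at high order. We have not optimized the machine-dependent constants, and the cost of approximate answers remains open.

## References

- A. Barvinok. 1996. Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.* 21.
- A. Barvinok. 2000. New permanent estimators via non-commutative determinants. Preprint.
- A. Bostan, G. Lecerf, and É. Schost. 2003. Tellegen's principle into practice. *ISSAC*.
- M. Cygan et al. 2016. On problems as hard as CNF-SAT. *ACM Trans. Algorithms* 12.
- D. Dadush, C. Peikert, and S. Vempala. 2011. Enumerative lattice algorithms in any norm via M-ellipsoid coverings. *FOCS*.
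- J. Eisner. 2001. Expectation semirings: Flexible EM for learning finite-state transducers. *FSMNLP*.
- J. von zur Gathen and J. Gerhard. 2013. *Modern Computer Algebra*, 3rd edition.
- E. Golod and I. Shafarevich. 1964. On the class field tower. *Izv. Akad. Nauk SSSR* 28.
- V. Guruswami. 2003. Constructions of codes from number fields. *IEEE Trans. Inf. Theory* 49.
- V. Ilić, M. Ćirić, and M. Stanković. 2011. Cross-moments computation for stochastic context-free grammars. arXiv:1108.0353.
- M. Kumar. 2020. On the power of border of depth-3 arithmetic circuits. *ACM Trans. Comput. Theory* 12.
- M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. 2026. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.
- H. W. Lenstra. 1986. Codes from algebraic number fields. *Mathematics and Computer Science II*.
- H. W. Lenstra. 1992. Algorithms in algebraic number theory. *Bull. AMS* 26.
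- Z. Li and J. Eisner. 2009. First- and second-order expectation semirings with applications to minimum-risk training on translation forests. *EMNLP*.
- MIT Hardness Group. 2026. ETH is dead, long live SH. arXiv:2611.02650.
- P. Roquette. 1967. On class field towers. In Cassels and Fröhlich, *Algebraic Number Theory*.
- R. Schuler. 2005. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms* 54.
- L. Stockmeyer and A. Meyer. 1973. Word problems requiring exponential time. *STOC*.
- P. Whittle. 1955. Some distribution and moment formulae for the Markov chain. *JRSS B* 17.
- R. Zmigrod, T. Vieira, and R. Cotterell. 2021. Higher-order derivatives of weighted finite-state machines. arXiv:2106.00749.

## A Proofs

### A.1 A ring with a point in every large box

We use three published results.

- There are a constant $\rho$ and totally real fields $\mathbb Q=\mathbb K_0\subset\mathbb K_1\subset\cdots$ such that $\mathbb K_j$ has degree $2^j$ and discriminant at most $\rho^{2^j}$. They are obtained by refining an infinite 2-class field tower of a real quadratic field (Golod and Shafarevich, 1964; Roquette, 1967).
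- The points of a $D$-dimensional lattice in an ellipsoid can be listed in time $2^{O(D)}(1+\text{their number})$, times a polynomial in the input length (Dadush et al., 2011).
- Given an order in a number field and the factorization of its discriminant, the ring of integers can be computed in polynomial time (Lenstra, 1992).

The real embeddings identify the ring of integers $\mathfrak O$ of a totally real field of degree $D$ with a lattice in $\mathbb R^D$. Multiplication is coordinatewise. The norm of an element is the product of its coordinates, and it is an integer. All boxes below are closed and axis-parallel.

**Lemma 5.** *Put $R=\lceil128\rho\rceil$. For every power of two $D$, we can construct in time $2^{O(D)}$ such a ring $\mathfrak O$ with the following properties.*

1. *A box of volume $V$ contains at most $V+1$ points of $\mathfrak O$.*
2. *A box of volume at least $R^D$ contains a point of $\mathfrak O$.*
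3. *The points in a rational box of volume $V\ge1$ can be listed in time $2^{O(D)}V$, times a polynomial in the length of the box's description.*

*Proof.* We first prove the three properties for any totally real field of degree $D$ and discriminant at most $\rho^D$.

*Property 1.* Slice the box into $\lfloor V\rfloor+1$ boxes of volume below 1. Two distinct points in one slice would differ by a nonzero element of absolute norm below 1, which is impossible.

*Property 2.* Rescale the coordinates so that the box becomes a translate of $[-1,1]^D$. The dual lattice of $\mathfrak O$ is the inverse different, whose nonzero elements have absolute norm at least $\rho^{-D}$. After rescaling, every nonzero dual vector $\xi$ therefore satisfies
$$\prod_j|\xi_j|\ge V(2\rho)^{-D}\ge64^D.$$
In particular, a unit cube contains at most one dual vector.

The function $\phi(x)=\prod_j\max(0,1-|x_j|)$ has $\hat\phi(0)=1$ and $0\le\hat\phi(\xi)\le\prod_j\max(1,|\xi_j|)^{-2}$. Summing over unit cubes gives
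$$\sum_{\xi\ne0}\hat\phi(\xi)\le8^{-D}\sum_{\xi\ne0}\prod_j\max(1,|\xi_j|)^{-3/2}\le8^{-D}\big(2+2\zeta(3/2)\big)^D<1.$$
By Poisson summation, every translate of $\phi$ has a positive sum over the lattice. So the box contains a lattice point.

*Property 3.* Slice the box into $\lceil V\rceil$ congruent boxes. Rescale one slice to a unit cube and enclose it in the concentric ball of radius $\sqrt D$. This ball is covered by $2^{O(D)}$ unit cubes, each containing at most two lattice points by property 1. Enumerate a rational ellipsoid lying between the cube and the ball, and test membership in the box by exact comparison of algebraic numbers.

*Construction.* By property 2, each field in the tower has an integer
$$\theta\in[2R,3R]\times[0,R]\times\dots\times[0,R].\tag{5}$$
Its first coordinate differs from all the others, so $\theta$ generates the field. Let $\bar\theta$ be its conjugate over the preceding field. The field is obtained from the preceding one by adjoining a square root of $a=(\theta-\bar\theta)^2$, whose coordinates lie in $[0,9R^2]$.

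Search from $\mathbb Q$ as follows. At a field of degree $D'$, list the $2^{O(D')}$ nonsquare integers $a$ in $[0,9R^2]^{D'}$. Adjoining $\sqrt a$ gives an order of discriminant $2^{O(D')}$, which we factor by trial division. Compute the ring of integers, and retain it if its discriminant is at most $\rho^{2D'}$. LLL-reduced bases keep all descriptions polynomial in size.

The search includes the tower, so it reaches degree $D$. It takes time $2^{O(1+2+4+\dots+D)}=2^{O(D)}$. ∎

### A.2 Proof of Theorem 1

Suppose $\mathrm{Grid}_d$ has an $\tilde O(k^{d-\epsilon})$ algorithm, with $\epsilon\le1/2$. Fix a small $\eta>0$ and let $n$ be large. Constants in $O(\eta n)$ will not depend on $\eta$. If $|\varphi|>2^{\eta^4n}$, exhaustive search is already polynomial in $|\varphi|$, so assume otherwise.

*Step 1: reduce the width.* We use the branching of Schuler (2005) with $q=\lceil\eta^2n\rceil$. While an unsatisfied clause has more than $q$ unassigned literals, choose $q$ of them. Either replace the clause by their disjunction, or set them all false.

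A path has at most $|\varphi|$ steps of the first kind and $1/\eta^2$ of the second. So there are at most $(|\varphi|+n+1)^{1/\eta^2}=2^{O(\eta n)}$ leaves, and $\varphi$ is satisfiable exactly when some leaf is. It suffices to treat one formula of width at most $q$ with at most $2^{\eta^4n}$ clauses.

*Step 2: encode assignments.* Choose a power of two $D\in[\eta n,2\eta n)$ and construct $\mathfrak O$ by Lemma 5. Let $b$ be the least multiple of $d$ with $bD\ge n$, and put $B=2^{b/d}$. Then
$$b\le1/\eta+d,\qquad bq=O(\eta n),\qquad B^D=2^{n/d+O(\eta n)}.$$
After adding unused variables, an assignment is a list of blocks $x_1,\dots,x_D\in\{0,\dots,2^b-1\}$. Partition the indices into sets $J_1,\dots,J_d$ of size at most $D/d+1$.

For each value of $(x_j)_{j\in J_i}$, use Lemma 5 to choose one $u_i\in\mathfrak O$ with coordinates
$$u_{ij}\in[3Rx_j,\,3Rx_j+R]\quad(j\in J_i),\qquad u_{ij}\in[0,R]\quad(j\notin J_i).$$
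These elements form the list $S_i$, which has length at most $2^bB^D$. The points of $S$ correspond to the assignments.

*Step 3: read a clause.* Let $T$ be the set of at most $q$ blocks that a given clause touches. Put
$$t_{ij}=\begin{cases}2RB&j\notin J_i,\\ 2RB\,2^{-b}&j\in J_i\setminus T,\\ 4dRB&j\in J_i\cap T.\end{cases}$$
We have $\prod_jt_{ij}\ge(2R)^D2^{-b}\ge R^D$. So we can find $r_i\in\mathfrak O$ with $r_{ij}\in[t_{ij},2t_{ij}]$ for all $j$.

Consider $y=\sum_ir_iu_i$ at a coordinate $j\in J_i$. The terms other than $r_{ij}u_{ij}$ sum to a number in $[0,4dR^2B]$. If $j\in T$, it follows that $y_j/r_{ij}\in[3Rx_j,\,3Rx_j+2R]$, and hence
$$x_j=\lfloor y_j/(3Rr_{ij})\rfloor.\tag{6}$$
Moreover, $0\le y_j\le28dR^2B$ for $j\notin T$, and $0\le y_j\le28dR^2B\,2^b$ for $j\in T$. These inequalities define a box $\Omega$, independent of the assignment, of volume $2^{n/d+O(\eta n)}$.

List $\mathfrak O\cap\Omega$. For every listed $c$ whose decoding by (6) gives valid blocks that falsify the clause, output the affine form $\sum_ir_iu_i-c$. One of these forms vanishes at an encoded assignment exactly when that assignment falsifies the clause.

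Do this for all clauses. Choose $k=2^{n/d+O(\eta n)}$ at least as large as the number of forms, every $|S_i|$, and the volume of every $\Omega$. Pad the list of forms with the constant 1. At a satisfying assignment, each unpadded form equals the difference of two distinct points of some $\Omega$. Its norm is therefore a nonzero integer of absolute value at most $k$.

*Step 4: pass to an integer modulus.* Let $P$ be the minimal polynomial of an element $\theta$ as in (5). Its discriminant has $O(n^2)$ bits. Call a prime *bad* if it is at most $k\log k$ or divides $\operatorname{disc}P$. Draw an integer $t$ uniformly from $(X,2X]$, where $X=2^{n^3}$. Obtain $Q$ from $P(t)$ by removing all bad prime factors, using trial division and gcds.

We show by Chebyshev's method that $Q>1$ with probability $1-o(1)$. Fix a prime $p$ and a root $\theta'\in\overline{\mathbb Q}_p$ of $P$. For $j\ge1$, the integers $t$ with $v_p(t-\theta')>j-1$ lie in one class modulo $p^j$. This event has probability at most $p^{-j}+1/X$. It is impossible unless $j=O(n^4)$, since $v_p(t-\theta')\le v_p(P(t))$. Summing over $j$ and over the roots gives
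$$\mathbb E[v_p(P(t))]\le D/(p-1)+O(n^5)/X.$$
Multiply by $\log p$ and sum over the bad primes. The expected logarithm of the removed part is $O(n^3)$, whereas $\log P(t)=\Omega(\eta n^4)$. Markov's inequality proves the claim.

Since $(\operatorname{disc}P)\,\mathfrak O\subseteq\mathbb Z[\theta]$, the assignment $\theta\mapsto t$ defines an efficiently computable ring homomorphism $\mathfrak O\to\mathbb Z/Q$. A nonzero element of absolute norm at most $k$ maps to a unit, because it divides its norm. The image of our construction is therefore an instance of $\mathrm{Grid}_d$ with $\log Q=O(n^4)$. In it, $f$ is a unit at satisfying assignments and zero at all others.

*Running time.* Each instance is constructed in time $2^{n/d+O(\eta n)}$. We repeat each randomized computation $O(n)$ times to make the total error small. Over all leaves, the time is
$$2^{(d-\epsilon)n/d+O(\eta n)}.$$
For small enough $\eta$, this contradicts the CNF Hypothesis. ∎

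### A.3 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $\tau_0$ have footprint $H$. Suppose an arc of $H$ lies on no directed cycle of $H$. Then $\tau_0$ uses it once, and the states visited before and after it are disjoint. Such an arc is a bridge. Summing directed cycles therefore gives a nonnegative integer circulation $\zeta$ that is positive on every non-bridge arc.

Let $\zeta_j$ be the signed fundamental cycle of chord $j$. It is 1 on that chord, is 0 on the other chords and on bridges, and has entries in $\{0,\pm1\}$. For $u\in\{0,\dots,K\}^\delta$, put
$$C=C(\tau_0)+\delta K\zeta+\sum_ju_j\zeta_j .$$
This vector is positive on $E(H)$, has the same net outflows as $C(\tau_0)$, and has total $O(K)$. By Euler's theorem, it is the count vector of a trajectory with footprint $H$. The chord counts of these vectors form the required box.

By the BEST theorem (see Whittle, 1955), the number of walks with counts $C$ and compatible endpoints $i,\ell$ is
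$$T_\ell(C)\;o_\ell!\prod_{v\in V(H)\setminus\{\ell\}}(o_v-1)!\Big/\prod_eC_e!.$$
Here $T_\ell(C)$ is the sum of $\prod_{e\in T}C_e$ over the spanning trees $T$ of $H$ directed toward $\ell$.

Multiply by the weight of one such walk, and sum over the compatible endpoints. When $\ell$ has an outgoing arc, write $o_\ell!=o_\ell(o_\ell-1)!$. This gives (2), with a fixed polynomial of degree at most $N$ in the chord counts. That polynomial is positive on the box, so it is nonzero. ∎

*Proof of Lemma 4.* Put $\chi(x)=\det(I-xW)$ and
$$U(x)=\sum_\tau w(\tau)F(C(\tau))x^{|\tau|}=\sum_lU_lx^l.$$
We obtain $U$ from $\alpha^\top(I-xW)^{-1}\omega$ by applying $F$ evaluated at the operators $W_e\,\partial/\partial W_e$. Each operator raises the power of $\chi$ in the denominator by one and the degree of the numerator by at most $N$. So $P=U\chi^{K+1}$ is a polynomial of degree at most $K'=N(K+1)$. Setting $x=1$ proves the claim about denominators.

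Let $h$ be the polynomial of degree at most $K'$ with
$$h(j)=\sum_{0\le i\le L-j}[x^i]\chi^{-K-1}\qquad(0\le j\le K'),$$
and set $g(l)=\sum_ih(l+i)\,[x^i]\chi^{K+1}$. Neither polynomial depends on $F$. Since $U_l$ decays exponentially, we may rearrange:
$$\sum_lU_l\,g(l)=\sum_jh(j)\,[x^j]P=\sum_{l\le L}[x^l]\big(P\chi^{-K-1}\big)=\sum_{l\le L}U_l.$$
Computing $g$ requires only powering, series inversion, interpolation, evaluation and convolution. The only divisions are by integers at most $K'$ and by constants of the machine. ∎

### A.4 Proof of Theorem 5

Put $d=2N-2$ and assume $\epsilon\le1/2$. We reduce $\mathrm{Grid}_d$ to derivatives of the function $\Phi$ in (4).

*Step 1: restrict the directions.* Consider matrices whose only nonzero entries are
$$Y_{00}=c,\qquad Y_{ii}=\beta,\qquad Y_{0i}=a_{2i-1}+a_{2i},\qquad Y_{i0}=a_{2i-1}-a_{2i}\qquad(1\le i<N).$$
With $\sigma_i=(-1)^{i+1}$, the Schur complement formula gives
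$$\Phi=\sum_{j\ge0}\Big(\sum_{i=1}^d\sigma_ia_i^2\Big)^j(1-c)^{-j-1}(1-\beta)^{-j}.$$
Associate the direction $(c,\beta,a)$ with the affine form $c+\beta v+a\cdot u$. The derivative in $m$ directions is then a linear functional $\mathcal L_m$ of the product of their forms, namely
$$\mathcal L_m(v^tu^\gamma)=\partial_c^{\,m-t-|\gamma|}\,\partial_\beta^t\,\partial_a^\gamma\,\Phi(0).$$

Define $\mu=\mu_1\otimes\dots\otimes\mu_d$ by $\mu_i(e^{xu_i})=e^{\sigma_ix^2}$. Thus $\mu_i$ kills odd powers and sends $u_i^{2b}$ to $\sigma_i^b(2b)!/b!$. Write $(j)_t=j(j+1)\cdots(j+t-1)$. Differentiation shows that $\mathcal L_m$ kills every monomial with an odd exponent on some $u_i$, and that
$$\mathcal L_m(v^tu^{2b})=(m-t-j)!\,(j)_t\,\mu(u^{2b}),\qquad j=|b|.\tag{7}$$

*Step 2: turn $\mu$ into a sum over the grid.* Draw $\lambda$ as in Lemma 1. Every polynomial $g$ satisfies
$$\mu_i\big(g(u)e^{xu}\big)=e^{\sigma_ix^2}\,\big(e^{\sigma_i\partial^2}g\big)(2\sigma_ix),$$
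as one sees by taking $g=e^{yu}$ and comparing coefficients of $y$. Define
$$h_i(x)=e^{-\sigma_ix^2}\sum_{s\in S_i}\lambda_i(s)e^{sx}\bmod x^{k+1},\qquad g_i(u)=e^{-\sigma_i\partial_u^2}\,h_i\big(u/(2\sigma_i)\big).$$
Then $\mu_i(g_iu^j)=\sum_s\lambda_i(s)s^j$ for all $j\le k$. Consequently, for $G=f\prod_ig_i(u_i)$, the value $\mu(G)$ is (1) with $\Delta=1$. The $g_i$ are computed modulo $Q$ in $\tilde O(k)$ time from weighted power sums and convolutions.

*Step 3: remove the other factors in (7).* The degree of $G$ is at most $K=(d+1)k$. Put $m=2K+d+1$ and $m_0=m-K$. We seek $\psi(v)=\sum_{t=0}^K\psi_tv^t$ such that, modulo $Q$,
$$\sum_t\psi_t\,(m-t-j)!\,(j)_t=1\qquad(0\le j\le K).\tag{8}$$
Let $\pi$ be the polynomial of degree at most $K$ with $\pi(j)=1/(m_0-j)!$ at these points. Then (8) follows from the identity
$$\sum_t\psi_t\,(m_0-j+1)_{K-t}\,(j)_t=\pi(j).$$
Both sides are polynomials in $j$ of degree at most $K$. It is therefore enough to enforce the identity at $j=-i$ for $0\le i\le K$, where it reads
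$$\sum_{t\le i}(-1)^t\psi_t\,\frac{(m+i-t)!}{(i-t)!}=\pi(-i)\,\frac{(m_0+i)!}{i!}.$$
This is a division of power series, and the divisor has constant term $m!$, a unit. So $\psi$ exists and is computable in $\tilde O(k)$ time.

By (7) and (8), $\mathcal L_m(\psi(v)G)\equiv\mu(G)\pmod Q$. Since $m=k+d(k+1)+(K+1)$, Lemma 2 obtains this value from $2^{d+1}$ directional derivatives of order $m=O(k)$. By Lemma 1, an $\tilde O(m^{d-\epsilon})$ algorithm for those derivatives would solve $\mathrm{Grid}_d$ in $\tilde O(k^{d-\epsilon})$ time, contradicting Theorem 1. ∎
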